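# A COUPLING CRITERION FOR BACKWARD ITERATION WITH MEMORY AND FOR WIENER'S CODING PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stationary Markov chain on a Polish space we show that two properties are equivalent. The first is that, after an enlargement of the state space, the chain is generated by i.i.d. random maps whose reversed iterates converge in probability to a limit free of the starting point. The second is that two independently started copies can be kept arbitrarily close, on time average, by couplings that do not look ahead.

The proof rests on a solution of Wiener's coding problem: we give a necessary and sufficient condition for a stationary process to be causally isomorphic to an i.i.d. sequence with a prescribed nondegenerate marginal law.

Doeblin's condition does not imply these properties. We construct a chain on the two-dimensional torus that satisfies it in two steps, and for which backward iteration fails under every choice of maps.

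## 1. INTRODUCTION

Letac's principle [13] and the algorithm of Propp and Wilson [14] reach the stationary law of a Markov chain by composing random maps in reversed order (see [4] for a survey). A chain has many representations by random maps, and success depends on which one is used. We ask for which chains a successful choice exists.

Let $\mathbf P$ be a transition probability on a Polish space $(\mathsf X,d)$, with invariant probability $\pi$. Doeblin's condition requires a probability $\nu$, a constant $\alpha>0$ and an integer $n_0$ with

$$\mathbf P^{n_0}(x,\cdot)\ge\alpha\nu(\cdot)\quad\text{for all }x. \tag{1}$$

Athreya and Stenflo [1, Theorem 1] proved the following, the first part under a measurability assumption:

(i) if the reversed iterates of some representation are eventually constant, then (1) holds for some $n_0$;

(ii) if (1) holds with $n_0=1$, then such a representation exists.

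For $n_0>1$ they pass to $\mathbf P^{n_0}$, as do Foss and Tweedie [8]. They also discuss convergence without exact coalescence [1, Remarks 3 and 7], for which (1) is not necessary.

Our aim is to find the condition that governs convergence, when the maps may carry memory in an enlarged state space. It is a coupling condition, denoted by (D) below, which involves only $\mathbf P$ and $\pi$ (Theorem 1).

This question leads to an older one. Wiener [20, Lectures 12 and 13] asked when a stationary process can be coded into an i.i.d. sequence $(\xi_n)$ and decoded again, with neither step using the future:

$$\xi_n=G(X_n,X_{n-1},\dots),\qquad X_n=F(\xi_n,\xi_{n-1},\dots). \tag{2}$$

When (2) holds for Borel maps $F$ and $G$, we call the two processes *causally isomorphic*. A trivial remote past is not enough [17, 18]. Theorem 2 gives a necessary and sufficient condition, for every stationary process with values in a Polish space and every nondegenerate law of $\xi_0$.

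The closest earlier result is the theorem of Hoffman and Rudolph [11], which settles the case where $\xi_0$ is uniform on a finite set. Jong [12] extended it to unequal weights on a finite set. Our conditions generalize their "tree very weak Bernoulli" property. As far as we know, no characterization was available for continuous conditional laws, which is the case Wiener considered.

Rosenblatt [15, 16] and Hanson [10] obtained the second half of (2) for countable chains and under one-step minorization. Vershik's standardness criterion [18, 6] treats codes that may change with time, and it does not yield stationary codes [7].

We also show that geometric coupling rates pass to a representation of the form $X_n=F(\xi_n,\xi_{n-1},\dots)$ (Theorem 3). Finally, (ii) is false for $n_0=2$, even if coalescence is weakened to convergence in probability and memory is allowed (Theorem 4).

Section 2 introduces the conditions and proves the easy implications. Section 3 constructs the codes, and Section 4 contains the examples.

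## 2. RANDOM MAPS AND ADAPTED COUPLINGS

Except in Section 3.3, all metrics are bounded by 1, which is no restriction. We write $X_{\le n}$ for the sequence $(X_n,X_{n-1},\dots)$. "Uniform" means uniform on $[0,1]$ unless stated otherwise.

### 2.1. Representations and lifts

An *IFS representation* of $\mathbf P$ consists of jointly measurable maps $w_s:\mathsf X\to\mathsf X$ and i.i.d. indices $I_1,I_2,\dots$ such that $w_{I_1}(x)$ has law $\mathbf P(x,\cdot)$ for every $x$. One always exists [1, Proposition 3]. The same construction simulates any kernel between Polish spaces by a Borel function of its argument and a uniform variable. We use this freely.

Put

$$Z_n=w_{I_n}\circ\cdots\circ w_{I_1},\qquad \hat Z_n=w_{I_1}\circ\cdots\circ w_{I_n}.$$

The representation is *synchronizing* if there is a random variable $\hat Z$ such that

$$\int E\,d(\hat Z_n(x),\hat Z)\,\pi(dx)\to0 .$$

This holds under the hypothesis of Letac's principle, and in particular whenever the Propp–Wilson algorithm terminates almost surely.

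A *lift* of $(\mathbf P,\pi)$ is a transition probability $\tilde{\mathbf P}$ on a Polish space, with an invariant probability $\tilde\pi$ and a Borel map $\varphi$ into $\mathsf X$. We require that $\varphi$ carries $\tilde\pi$ to $\pi$, and carries $\tilde{\mathbf P}(y,\cdot)$ to $\mathbf P(\varphi(y),\cdot)$ for $\tilde\pi$-almost every $y$. The extra information in $y$ may thus record the past, but it may not predict the next step.

A process $(X_n)$ adapted to a filtration $(\mathcal G_n)$ is a *$\mathbf P$-chain for* $(\mathcal G_n)$ if

$$P(X_n\in\cdot\mid\mathcal G_{n-1})=\mathbf P(X_{n-1},\cdot).$$

An *innovation representation* consists of i.i.d. uniform variables $(\xi_n)_{n\in\mathbb Z}$ and a Borel map $F$ such that $X_n=F(\xi_{\le n})$ has law $\pi$ and is a $\mathbf P$-chain for the filtration of $\xi$.

None of our maps need be continuous. The following fact replaces continuity.

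**Proposition 1.** *Let $g$ be a Borel map between Polish spaces and $\rho$ a probability on its domain. For each $\epsilon>0$ there is $\delta>0$ such that $E\,d(g(U),g(V))<\epsilon$ whenever $U$ and $V$ both have law $\rho$ and $E\,d(U,V)<\delta$.*

*Proof.* By Lusin's theorem, $g$ is uniformly continuous on a compact set of measure greater than $1-\epsilon/4$. Both variables lie in this set with probability greater than $1-\epsilon/2$. Now apply Markov's inequality to $d(U,V)$. □

### 2.2. Adapted couplings

An *adapted coupling* is a pair $(X_k,Y_k)_{k\ge0}$ of $\mathbf P$-chains for one and the same filtration. Such a coupling gives a rule by which a new chain can follow one that is already given.

**Proposition 2.** *Let $(X_k,Y_k)$ be an adapted coupling.*

*(i) The conditional law of $(X_k,Y_k)$ given $(X_{k-1},Y_{k-1})$ has a version $\mathbf R_k$ such that $\mathbf R_k((x,y),\cdot)$ has marginals $\mathbf P(x,\cdot)$ and $\mathbf P(y,\cdot)$ for all $x,y$.*

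*(ii) For any such versions there are Borel maps $f_k$ with the following property. Let $A$ be a $\mathbf P$-chain for $(\mathcal G_k)$, and let $B_0$ be $\mathcal G_0$-measurable. Let $V_k$ be uniform, $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}\vee\sigma(A_k)$. Put*

$$B_k=f_k(A_{k-1},A_k,B_{k-1},V_k).$$

*Then $(A_k,B_k)$ has conditional law $\mathbf R_k((A_{k-1},B_{k-1}),\cdot)$ given $\mathcal G_{k-1}$.*

*Proof.* By the tower property, any version has the required marginals outside a null set. On that set replace it by the product of the two marginals. Disintegrate

$$\mathbf R_k((x,y),dx'\,dy')=\mathbf P(x,dx')\,\mathbf S_k(x,x',y;dy'),$$

and let $f_k$ simulate $\mathbf S_k$. □

In situation (ii) we say that *$B$ follows $A$*. Then $B$ is also a $\mathbf P$-chain for $(\mathcal G_k)$. If $(A_0,B_0)$ has the law of $(X_0,Y_0)$, then $(A_k,B_k)$ has the law of $(X_k,Y_k)$ for each $k$.

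We compare three conditions.

**(D):** For every $\epsilon>0$ there are $m\ge1$ and an adapted coupling with initial law $\pi\otimes\pi$ such that

$$\frac1m\sum_{k=1}^m E\,d(X_k,Y_k)<\epsilon .$$

**(L):** Some lift of $(\mathbf P,\pi)$ has a synchronizing IFS representation.

**(W):** There is an innovation representation.

Applying Proposition 1 at a uniformly chosen time in $\{1,\dots,m\}$ shows that (D) depends only on the Borel structure of $\mathsf X$.

**Theorem 1.** *For every transition probability on a Polish space with an invariant probability $\pi$, the conditions (D), (L) and (W) are equivalent.*

*Proof.* (W) ⇒ (L). On $[0,1]^{\mathbb N}$ with product Lebesgue measure, use the maps $w_s(y)=(s,y_1,y_2,\dots)$ with uniform $s$. With $\varphi=F$ this is a lift. Its reversed iterates converge to $(I_1,I_2,\dots)$ from every starting point.

(L) ⇒ (D). Let $U,U'$ be independent with law $\tilde\pi$, and independent of the maps. The pair $(Z_k(U),Z_k(U'))$ has the law of $(\hat Z_k(U),\hat Z_k(U'))$, so its distance tends to zero in probability. Both coordinates have law $\tilde\pi$. By Proposition 1, the distance between their images under $\varphi$ also tends to zero. These images form an adapted coupling.

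The implication (D) ⇒ (W) is proved in Section 3.2. □

**Remark 1.** Theorem 1 is an existence statement, and it supplies no stopping rule. We do not know whether the lift in (L) can always be omitted. Remark 3 describes a class of chains for which it can.

## 3. CAUSAL CODING OF STATIONARY CHAINS

The *type* of a probability measure is the list of the masses of its atoms in decreasing order, with multiplicities. The *weight* of a step from $x$ to $x'$ is $\mathbf P(x,\{x'\})$. A coupling of two chains is *balanced* if their simultaneous steps have equal weights almost surely.

**(D\*):** Condition (D) holds with balanced couplings.

**Theorem 2.** *Let $\mu$ be a probability on a Polish space, not a point mass. The stationary $\mathbf P$-chain with marginal $\pi$ is causally isomorphic to an i.i.d. sequence with marginal $\mu$ if and only if*

*(a) $\mathbf P(x,\cdot)$ has the type of $\mu$ for $\pi$-almost every $x$, and*

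*(b) condition (D\*) holds.*

*In particular, if $\mathbf P(x,\cdot)$ is nonatomic for $\pi$-almost every $x$, then (2) holds with i.i.d. uniform $\xi_n$ if and only if (D) holds.*

**Remark 2.** The Markov property is no restriction. Any stationary process $(X_n)$ is causally isomorphic to its *history chain* $(X_{\le n})$, which is a Markov chain on $\mathsf X^{\mathbb N}$. Theorem 2, applied to this chain, answers Wiener's question for $(X_n)$.

### 3.1. Preparations

Let $p_1\ge p_2\ge\cdots$ be the type of $\mu$, and put $p_0=1-\sum_{i\ge1}p_i$. After an isomorphism we may assume that $\mu$ is Lebesgue measure on $(-p_0,0)$ plus $\sum_{i\ge1}p_i\delta_i$. Write $S$ for the union of this interval and the atoms.

A chain satisfying (a) can be put in a *normal form*. Embed its state space in $[0,1]$ by a Borel injection. Then redefine the kernel on a $\pi$-null set, so that $\mathbf P(x,\cdot)$ has the type of $\mu$ for every $x\in[0,1]$.

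Number the atoms of $\mathbf P(x,\cdot)$ by decreasing mass, breaking ties from left to right. Let $q_{\mathbf P}(x,i)$ be the $i$th atom. For $s\in(-p_0,0)$, let $q_{\mathbf P}(x,s)$ be the quantile of the continuous part at mass $s+p_0$. Then $q_{\mathbf P}(x,\cdot)$ is an isomorphism, modulo null sets, from $\mu$ to $\mathbf P(x,\cdot)$. It and its inverse are jointly Borel.

Hence every $\mathbf P$-chain for a filtration $(\mathcal G_n)$ can be written as

$$X_n=q_{\mathbf P}(X_{n-1},e_n).$$

Here the *innovation* $e_n$ is a function of $(X_{n-1},X_n)$, has law $\mu$, and is independent of $\mathcal G_{n-1}$. The weight of the step is $\mu(\{e_n\})$. In particular, using equal innovations gives a balanced coupling.

Call a coupling of $\mu$ with itself balanced if it is carried by the pairs $(e,s)$ with $\mu(\{e\})=\mu(\{s\})$.

**Proposition 3.** *Let $\kappa_h$ be a Borel family of balanced couplings of $\mu$ with itself, and let $M\ge1$ be an integer. There is a Borel map $\Theta(h,s,b)=(\Theta_1,\Theta_2)\in S^2$, defined for $s\in S$ and $b\in[0,1]$, such that:*

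*(i) for all $h,b$, the map $\Theta_1(h,\cdot,b)$ preserves $\mu$, and for $\mu$-almost every $s$ we have $\mu(\{\Theta_1\})=\mu(\{s\})$ and $|\Theta_2-s|\le1/M$;*

*(ii) if $s$ has law $\mu$ and $b$ is an independent uniform variable, then $\Theta(h,s,b)$ has law $\kappa_h$.*

*Proof.* The atoms of a given mass form a finite set, on which $\kappa_h$ is a multiple of a doubly stochastic matrix. By Birkhoff's theorem this matrix is a mixture of permutation matrices. The greedy decomposition makes the mixture a Borel function of $h$. Use $b$ to choose a permutation $\theta$ from the mixture, and put $\Theta=(\theta(s),s)$ on this set.

Cut $(-p_0,0)$ into $M$ equal intervals. For $s$ in one such interval $I$, use the relative position of $s$ in $I$ to simulate $\kappa_h$ conditioned on its second coordinate lying in $I$. On $(-p_0,0)$ the resulting map does not depend on $b$, and it carries Lebesgue measure to the restriction of $\kappa_h$ to $(-p_0,0)^2$. Both assertions follow. □

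The next proposition replaces external randomness by a function of the past.

**Proposition 4.** *Let $Y$ be a stationary chain in normal form, and let $(\zeta_n)$ be an independent i.i.d. sequence, uniform on $[0,1]^3$. Let $\Phi_1,\dots,\Phi_l$ be bounded Borel functions of $Y$ and finitely many of the $\zeta_n$. For every $\delta>0$ there is a Borel map $\psi$ such that replacing each $\zeta_n$ by $\psi(Y_{\le n-1})$ changes each $E\Phi_i$ by less than $\delta$.*

*Proof.* Take a refining sequence of finite Borel partitions of $[0,1]^{\mathbb N}$ that separates points. For one such partition, let $\psi$ take independent uniform values in $[0,1]^3$ on the different cells, independently of $Y$. Let $a_i(\psi)$ be the expectation of $\Phi_i$ after the replacement, with $\psi$ fixed.

Let $Y'$ be an independent copy of $Y$. A history determines its innovations, and these are i.i.d. and nondegenerate. Hence the sequences $Y_{\le n}$ and $Y'_{\le n}$, $n\in\mathbb Z$, are almost surely all distinct.

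As the partition is refined, the finitely many histories involved therefore lie in distinct cells with probability tending to 1. On this event, given $Y$ and $Y'$, the values of $\psi$ at these histories are independent and uniform. Consequently

$$Ea_i(\psi)\to E\Phi_i,\qquad Ea_i(\psi)^2\to(E\Phi_i)^2 .$$

By Chebyshev's inequality, some $\psi$ works for all $i$. □

### 3.2. Balanced joinings

Let $(\mathbf P,\pi)$ and $(\mathbf Q,\rho)$ be two chains in normal form, both of the type of $\mu$. Consider the laws of $(X_n,Y_n)_{n\in\mathbb Z}$ under which $X$ and $Y$ are the respective stationary chains. These laws form a compact metrizable space in the weak topology.

Let $a$ and $b$ be bounded Borel functions of $X$ alone and of $Y$ alone, and let $\Gamma$ be continuous. Then

$$E_\lambda[a\Gamma],\quad E_\lambda[b\Gamma]\quad\text{and}\quad E_\lambda|a-b|\quad\text{are continuous in }\lambda. \tag{3}$$

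Indeed, $a$ and $b$ can be approximated by continuous functions in $L^1$ of the fixed marginals.

Call $\lambda$ *admissible at time $n$* if the steps into $X_n$ and $Y_n$ have equal weights and, given the joint past, have laws $\mathbf P(X_{n-1},\cdot)$ and $\mathbf Q(Y_{n-1},\cdot)$. By (3), admissibility is the vanishing of a family of continuous affine functionals of $\lambda$.

Let $\mathcal J$ be the compact set of stationary laws that are admissible at all times. Suppose $\lambda_0$ is admissible at all times $n\ge1$, and let $\lambda_t$ be the law of $(X_{t+n},Y_{t+n})_n$ under $\lambda_0$. Then

$$\text{every limit point of }\ \frac1N\sum_{t=1}^N\lambda_t\ \text{ belongs to }\mathcal J. \tag{4}$$

Independent pasts followed by equal innovations give such a $\lambda_0$. Thus $\mathcal J$ is nonempty.

We use the category method of Burton and Rothstein [2]. Joinings that respect the direction of time were used for the isomorphism problem in [11].

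**Proposition 5.** *If $\mathbf P$ satisfies (D\*), then the laws in $\mathcal J$ under which $X_0$ is almost surely a function of $Y_{\le0}$ form a dense $G_\delta$ subset of $\mathcal J$.*

*Proof.* The set in question is the intersection over $N$ of the sets

$$\{\lambda\in\mathcal J:\ E_\lambda|X_0-g(Y_{\le0})|<1/N\ \text{ for some Borel }g\text{ into }[0,1]\}.$$

These are open by (3). By Baire's theorem it suffices to show that they are dense.

Fix $\lambda\in\mathcal J$ and $\epsilon>0$. Fix also functions $\phi_1,\dots,\phi_l$ of $(x_j,y_j)_{1\le j\le r}$, with values in $[0,1]$, that are 1-Lipschitz for the distance $r^{-1}\sum_j(|x_j-x_j'|+|y_j-y'_j|)$. Such functions determine the topology of $\mathcal J$. It is enough to find $\lambda'\in\mathcal J$ and $g$ with

$$E_{\lambda'}|X_0-g(Y_{\le0})|\le3\epsilon,\qquad |E_{\lambda'}\phi_i-E_\lambda\phi_i|\le5\epsilon\quad(i\le l). \tag{5}$$

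We first build a process $A$ that is a causal function of $Y$, imitates $\lambda$, and is a $\mathbf P$-chain except at rare restarts. We then build a true $\mathbf P$-chain that stays close to $A$.

Take $m$ and a balanced coupling from (D\*) for this $\epsilon$. Choose the kernels $\mathbf R_k$ of Proposition 2 to be balanced at every pair of states, using equal innovations on the exceptional sets. Let $c(a)$ be the expected distance, averaged over times $1,\dots,m$, when these kernels are started from $\delta_a\otimes\pi$. Then $\int c\,d\pi<\epsilon$. Choose $p\in(0,1)$ and an integer $J$ with

$$p+(1-p)^J<\frac{\epsilon}{m+r}.$$

*Step 1: imitation with external randomness.* Under $\lambda$, write $H_n=(X_{\le n},Y_{\le n})$. Given $H_0=h$, the next pair of innovations has a law $\kappa_h$ which is a balanced coupling of $\mu$ with itself. We choose a version for which this holds at every $h$. Let $\Theta$ be given by Proposition 3, with $M$ to be chosen below.

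Now take a stationary $\mathbf Q$-chain $Y$ with innovations $\eta_n$. Independently of it, take i.i.d. variables $\zeta_n=(a_n,b_n,\gamma_n)$, uniform on $[0,1]^3$.

For each $s\in\mathbb Z$ we define histories $H^s_n$, $n\ge s-1$, whose most recent pair is denoted by $(X^s_n,Y^s_n)$. Use $a_s$ to draw $H^s_{s-1}$ from the conditional law, under $\lambda$, of a history given that its second component is $Y_{\le s-1}$. For $n\ge s$, put

$$(e^s_n,\eta^s_n)=\Theta(H^s_{n-1},\eta_n,b_n),$$

and extend the history by

$$X^s_n=q_{\mathbf P}(X^s_{n-1},e^s_n),\qquad Y^s_n=q_{\mathbf Q}(Y^s_{n-1},\eta^s_n).$$

By Proposition 3(ii) and induction, each $H^s_n$ has the law of $H_0$ under $\lambda$.

Let $\sigma(n)$ be the last $s\in[n-J,n]$ with $\gamma_s<p$, or $n-J$ if there is none. Put

$$A_n=X^{\sigma(n)}_n .$$

The process $\sigma$ is independent of all the $H^s$. Hence $H_n^{\sigma(n)}$ also has the law of $H_0$, and $A_n$ has law $\pi$. Moreover $\sigma(1)=\sigma(0)$ if $\gamma_1\ge p$ and $\gamma_s<p$ for some $s\in[1-J,0]$. Therefore

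$$Ec(A_0)<\epsilon,\qquad P(\sigma(1)\ne\sigma(0))<\frac{\epsilon}{m+r}. \tag{6}$$

The vectors $(Y_{s-1},\eta_s,\dots,\eta_0)$ and $(Y_{s-1},\eta^s_s,\dots,\eta^s_0)$ have the same law, which does not depend on $M$. Their coordinates differ by at most $1/M$. One fixed Borel map sends them to $Y_0$ and $Y^s_0$ respectively. By Proposition 1, applied for $-J\le s\le0$, we can fix $M$ so that

$$E|Y_0^{\sigma(0)}-Y_0|<\epsilon .$$

Outside an event of probability less than $\epsilon$ we have $\sigma(1)=\dots=\sigma(r)$. In that case the $r$ most recent pairs of $H_r^{\sigma(r)}$ are $(A_j,Y_j^{\sigma(j)})$, $1\le j\le r$. It follows that

$$\big|E\phi_i\big((A_j,Y_j)_{j=1}^r\big)-E_\lambda\phi_i\big|<2\epsilon. \tag{7}$$

*Step 2: removal of the external randomness.* The inequalities (6) and (7) are strict and involve only finitely many $\zeta_n$. By Proposition 4 they remain true when each $\zeta_n$ is replaced by $\psi(Y_{\le n-1})$, for a suitable $\psi$. Make this replacement throughout. Then $A_n=g(Y_{\le n})$ for a Borel map $g$.

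Let $(\mathcal F_n)$ be the filtration of $Y$. For $n\ge s$, both $H^s_{n-1}$ and $b_n$ are now $\mathcal F_{n-1}$-measurable. By Proposition 3(i), the conditional law of $e^s_n$ given $\mathcal F_{n-1}$ is $\mu$, and $\mu(\{e^s_n\})=\mu(\{\eta_n\})$. So every $X^s$ is a $\mathbf P$-chain for $(\mathcal F_n)$, balanced with $Y$. Its marginals need no longer be $\pi$, and we shall not use them.

*Step 3: a true chain near $A$.* Let $X_{\le0}$ be the past of a stationary $\mathbf P$-chain, independent of $Y$. Enlarge the filtration by this past and by fresh independent uniform variables at each time $n\ge0$.

We continue $X$ through the blocks $(t,t+m]$, for $t=0,m,2m,\dots$. At time $t$, start an auxiliary chain $B$ from a fresh point of law $\pi$. For the next $m$ steps, use $\mathbf R_1,\dots,\mathbf R_m$ twice, with separate uniform variables:

- $B$ follows $X^{\sigma(t)}$;
- $X$ follows $B$.

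This is legitimate because $\sigma(t)$ is $\mathcal F_t$-measurable. By Proposition 2, $X$ is a $\mathbf P$-chain for the enlarged filtration, so its marginals are $\pi$. Its steps have the same weights as those of $B$, of $X^{\sigma(t)}$ and of $Y$. Also, $Y$ remains a $\mathbf Q$-chain. Thus the law $\lambda_0$ of $(X,Y)$ is admissible at all times $n\ge1$.

Consider expected distances averaged over one block. The pair $(B,X)$ starts from $\pi\otimes\pi$, so it contributes less than $\epsilon$. The pair $(X^{\sigma(t)},B)$ contributes $Ec(A_t)<\epsilon$. By (6), the processes $A$ and $X^{\sigma(t)}$ agree throughout the block with probability greater than $1-\epsilon$. Hence

$$\frac1m\sum_{k=1}^mE\,|X_{t+k}-g(Y_{\le t+k})|\le3\epsilon .$$

Let $\lambda'$ be a limit point as in (4). By (3) it satisfies the first inequality of (5). The law of $(g(Y_{\le j}),Y_j)_j$ depends only on the law of $Y$. So (7) and the Lipschitz property give the second inequality. □

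*Proof of Theorem 2.* Assume (a) and (b). Let $\mathbf Q$ be the kernel of the i.i.d. sequence, in normal form. It satisfies (D\*), since two copies can be made equal from time 1 on. Apply Proposition 5 in both directions. By Baire's theorem the two dense $G_\delta$ sets have a common element. Under this stationary law, (2) holds with $\xi=Y$.

Conversely, assume (2). Then $X$ and $\xi$ have the same filtration. Given the past, the maps $s\mapsto F(s,\xi_{\le0})$ and $x\mapsto G(x,X_{\le0})$ are mutually inverse isomorphisms, modulo null sets, between $\mu$ and $\mathbf P(X_0,\cdot)$. This proves (a), and shows that the step into $X_n$ has weight $\mu(\{\xi_n\})$.

Replace $\xi_{\le0}$ by an independent copy, keep $\xi_1,\xi_2,\dots$, and apply $F$ to obtain a chain $X^*$. Then $(X,X^*)$ is a balanced adapted coupling started from $\pi\otimes\pi$. The two arguments of $F$ at time $n$ agree in their first $n$ coordinates. Hence $E\,d(X_n,X_n^*)\to0$ by Proposition 1, which proves (b). □

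*End of the proof of Theorem 1.* Assume (D). Let $(U_n)$ be i.i.d. uniform and independent of the stationary chain $X$. The chain $(X_n,U_n)$ has nonatomic transition laws. It satisfies (D), since both copies can be given the same $U_k$ for $k\ge1$. By Theorem 2 it is causally isomorphic to an i.i.d. uniform sequence $\xi$. The process $X$ is a $\mathbf P$-chain for the filtration of $(X,U)$, which is the filtration of $\xi$. This is (W). □

**Remark 3.** When (2) holds, the history chain of $X$ is isomorphic, modulo null sets, to the chain generated by the maps $y\mapsto(s,y_1,y_2,\dots)$. Transport these maps to the history space, using any representation on the exceptional null set of states. By Proposition 1 the resulting representation is synchronizing. In particular, under the hypotheses of Theorem 2, no lift is needed if $X_{n-1}$ is a function of $X_n$. Under (D) alone, the history chain of $(X,U)$ serves as the lift in (L).

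### 3.3. Rates

In this subsection $d$ is a complete metric, possibly unbounded, and $1\le p<\infty$. For an adapted coupling started from $\pi\otimes\pi$, put

$$\tau_k=\|d(X_k,Y_k)\|_p .$$

For an innovation representation, put

$$\theta_n=\|d(X_n,X_n^*)\|_p,$$

where $X^*$ is obtained by resampling $\xi_{\le0}$. Geometric decay of $\theta_n$ is the geometric moment contraction of Wu and Shao [21].

Every representation gives a coupling with $\tau_n=\theta_n$. There is the following converse.

**Theorem 3.** *If an adapted coupling started from $\pi\otimes\pi$ satisfies $\sum_{k\ge0}\tau_k<\infty$, then there is an innovation representation with*

$$\theta_n\le2\sum_{k\ge n-1}\tau_k,\qquad n\ge1 .$$

*Proof.* Split $\xi_n$ into independent uniform variables $V_{n,0},V_{n,1},\dots$. At each time $s$, start a chain $X^s$ from a point of law $\pi$ drawn with $V_{s,0}$. Its first step is drawn from $\mathbf P$ with $V_{s+1,1}$. From time $s+1$ on, let it follow $X^{s+1}$, using $V_{n,n-s}$ at time $n$.

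At time $n$ the leader $X^{s+1}$ uses only the past and the variables $V_{n,j}$ with $j<n-s$. So Proposition 2 applies, by induction on $n-s$. Each $X^s$ is a $\mathbf P$-chain for the filtration $(\mathcal F_n)$ of $\xi$, and $X_n^s$ depends only on $\xi_s,\dots,\xi_n$. Since $(X^{s+1}_{s+1},X^s_{s+1})$ has law $\pi\otimes\pi$,

$$\|d(X^{s+1}_n,X^s_n)\|_p=\tau_{n-s-1}.$$

Hence $X_n^s$ converges almost surely, as $s\to-\infty$, to a variable $X_n=F(\xi_{\le n})$ of law $\pi$.

For bounded continuous $f$, let $s\to-\infty$ in

$$E[f(X^s_n)\mid\mathcal F_{n-1}]=\mathbf Pf(X^s_{n-1}).$$

The right side converges in $L^1$ to $\mathbf Pf(X_{n-1})$ by Proposition 1. So $X$ is a $\mathbf P$-chain for $(\mathcal F_n)$.

Finally, $\|d(X_n,X_n^1)\|_p\le\sum_{k\ge n-1}\tau_k$, and $X^1_n$ is unchanged when $\xi_{\le0}$ is resampled. The triangle inequality finishes the proof. □

**Corollary 1.** *Suppose that $\pi$ has a finite $p$th moment and that, for some $\kappa\in(0,1)$, the Wasserstein distance satisfies*

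$$W_p(\mathbf P(x,\cdot),\mathbf P(y,\cdot))\le\kappa\,d(x,y)\quad\text{for all }x,y.$$

*Then there is an innovation representation with $\theta_n=O(\kappa^n)$.*

*Proof.* For a continuous nonnegative cost on a Polish space, optimal couplings can be chosen to depend measurably on their marginals [19, Corollary 5.22]. Using them at every step gives $\tau_k\le\kappa^k\tau_0$. □

**Remark 4.** The theory in [4, 21] assumes contractive random maps, whereas Corollary 1 assumes only contraction of the kernel. Coupling chains started at consecutive times is also the idea behind the telescoping estimators of Glynn and Rhee [9].

## 4. EXAMPLES

**Example 1.** Suppose that $W_1(\mathbf P(x,\cdot),\mathbf P(y,\cdot))\le d(x,y)$ for all $x,y$, and that two independent stationary copies form an ergodic chain. Run the copies independently until the first time $T$ at which their distance is below $\epsilon$. By ergodicity, $T$ is almost surely finite. Use optimal couplings after $T$. Then

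$$E\,d(X_k,Y_k)\le\epsilon+P(T>k),$$

so (D) holds.

This covers every random walk on a nontrivial compact metrizable group whose convolution powers converge weakly to Haar measure. Its natural maps are isometries for an invariant metric and never synchronize. Nevertheless the walk satisfies (L). If its step law is nonatomic, it is causally isomorphic to an i.i.d. uniform sequence.

**Example 2.** Consider the two-state chain that changes state with probability $p\in(0,1)$, $p\ne1/2$. It satisfies (D) and has constant type. In a balanced coupling the two copies change state simultaneously, so (D\*) fails. Thus balance cannot be dropped from Theorem 2.

**Example 3.** Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\|\cdot\|$ denote distance to the nearest integer. Give $\mathbb T^2$ the maximum metric $d$. Fix positive integers $K$ and $L$. For $x=(u,v)$ put

$$(\phi_1,\phi_2,\phi_3,\phi_4)(x)=(u,v,Ku,Kv),$$

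$$h_x(t)=Lu+\sum_{j=1}^4\cos2\pi\big(jt+\phi_j(x)\big)\pmod 1 .$$

Let $\mathbf P$ be generated by the analytic maps

$$w_t(x)=(t,h_x(t)),\qquad t\text{ uniform on }\mathbb T .$$

The next state is thus a random point on a curve determined by the present state.

**Theorem 4.** *There is $c>0$ such that, for every $\alpha<1$, the integers $K,L$ can be chosen with the following properties.*

*(a) $\mathbf P^2(x,\cdot)\ge\alpha\,\mathrm{Leb}$ for all $x$.*

*(b) Every adapted coupling started from two distinct points satisfies $X_n\ne Y_n$ for all $n$ almost surely, and $\liminf_nE\,d(X_n,Y_n)\ge c$.*

*(c) The conditions (D), (L) and (W) fail.*

*In particular, for every IFS representation and all $x\ne y$, the points $\hat Z_n(x)$ and $\hat Z_n(y)$ almost surely never meet, and their distance does not tend to zero in probability.*

*Proof.* We first show that there is an absolute constant $C_0$ such that every nonzero $T(t)=\sum_{|j|\le4}c_je^{2\pi ijt}$ satisfies

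$$\int_0^1|T(t)|^{-1/10}\,dt\le C_0\big(\max_j|c_j|\big)^{-1/10}. \tag{8}$$

With $z=e^{2\pi it}$, write $z^4T=a\prod_{k=1}^l(z-z_k)$, where $l\le8$. Let $z_k'$ be a point of the unit circle nearest to $z_k$. Treating the cases $|z_k|\le3$ and $|z_k|>3$ separately, we find

$$|z-z_k|\ge\tfrac18(1+|z_k|)\,|z-z_k'| .$$

Each $|c_j|$ is at most $|a|\prod_k(1+|z_k|)$. Hence $|T|\ge8^{-8}\max_j|c_j|\prod_k|z-z'_k|$. Hölder's inequality gives (8), since $|z-1|^{-8/10}$ is integrable on the circle.

Now let $x\ne y$, and let

$$X'=(t,h_x(t)),\qquad Y'=(t',h_y(t'))$$

be any coupling of $\mathbf P(x,\cdot)$ and $\mathbf P(y,\cdot)$. The derivative of $h_y$ is bounded by $20\pi<63$. Therefore

$$\|h_x(t)-h_y(t)\|\le\|h_x(t)-h_y(t')\|+63\|t-t'\|\le64\,d(X',Y'). \tag{9}$$

Modulo 1 we have $h_x-h_y=b+T_0$, where $b\in[0,1)$ and $T_0$ is a real trigonometric polynomial with $|T_0|\le8$. For $1\le j\le4$, the $j$th coefficient of $T_0$ has modulus

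$$|\sin\pi(\phi_j(x)-\phi_j(y))|\ge2\|\phi_j(x)-\phi_j(y)\| .$$

The largest of these is at least $\min\{Kd(x,y),1/(2K)\}$. To see this, use $\phi_3,\phi_4$ if $d(x,y)\le1/(2K)$, and $\phi_1,\phi_2$ otherwise. Also

$$\|h_x-h_y\|^{-1/10}\le\sum_{k=-8}^{9}|b+T_0-k|^{-1/10}.$$

Put $V=d^{-1/10}$. From (8) and (9) we obtain

$$EV(X',Y')\le C_1K^{-1/10}\,V(x,y)+C_1(2K)^{1/10},$$

where $C_1$ is an absolute constant. Fix $K$ with $C_1K^{-1/10}\le1/2$, and put $C_2=2C_1(2K)^{1/10}$. By induction, for every $L$ and every adapted coupling,

$$EV(X_n,Y_n)\le2^{-n}EV(X_0,Y_0)+C_2. \tag{10}$$

Jensen's inequality gives $Ed\ge(EV)^{-10}$. This proves (b) with $c=C_2^{-10}$.

For (a), start at $x$ and write $X_1=(t_1,h_x(t_1))$ and $X_2=(t_2,h_{X_1}(t_2))$. For fixed $t_2$, the second coordinate of $X_2$ is $Lt_1+g(t_1)$ modulo 1. Here $g$ is smooth and periodic, with

$$|g'|\le C_3:=128\pi(K+1).$$

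If $L>C_3$, this map of $t_1$ is an $L$-fold covering of the circle with derivative between $L-C_3$ and $L+C_3$. So $\mathbf P^2(x,\cdot)$ has a density between $L/(L+C_3)$ and $L/(L-C_3)$. Taking $L$ large gives (a).

The invariant law therefore has a bounded density, so $V$ is integrable for $\pi\otimes\pi$. By (10) and Jensen's inequality, $E\,d(X_n,Y_n)$ is bounded away from zero, uniformly over $n$ and over adapted couplings started from $\pi\otimes\pi$. Hence (D) fails, and (c) follows from Theorem 1.

For the last assertion, note that $(Z_n(x),Z_n(y))$ is an adapted coupling. At each fixed $n$ it has the law of $(\hat Z_n(x),\hat Z_n(y))$. □

**Remark 5.** By [1, Theorem 1], the Propp–Wilson algorithm succeeds for $\mathbf P^2$ in Example 3, so the obstruction concerns only step-by-step simulation. Doukhan and Truquet [5] gave uniformly ergodic chains that cannot be represented through their natural innovations. In Theorem 4 no choice of innovations works. The idea of moving to a random point on a curve comes from an example of Tsirelson with a nonstandard filtration, described in [3]. That chain is time-inhomogeneous and is built from subspaces over finite fields.
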